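# Active Learning for Decision Trees with a Minimum Leaf Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many labels are needed to learn a nearly optimal decision tree. Soltani Moakhar et al. (2026) obtained a $(1+\epsilon)$-approximate tree of depth $d$ from roughly $\ln^{2d+2}n$ labels. They require that the dataset is a full grid and that no path tests a feature twice. We consider trees in which every leaf holds at least a $\gamma$ fraction of the data, a constraint already offered by standard tree learners. We prove that under every product distribution their **disagreement coefficient is at most $\mathrm{poly}(1/\gamma)$**. Features may repeat, and the bound does not depend on the depth, the dimension or the dataset size. For fixed depth, the worst-case coefficient is $1/\gamma$ up to logarithmic factors in $1/\gamma$. It follows that, for arbitrary labels, a $(1+\epsilon)$-approximate tree can be found with $\mathrm{poly}(1/\gamma)\cdot\tilde O(\log n+\epsilon^{-2})$ queries. This holds on grids and on **random datasets of any size**, including datasets with continuous and dependent features. For fixed depth $d\ge3$ and fixed $\epsilon$, our bound $\tilde O(\gamma^{-1}\log n)$ is optimal up to the hidden factors.

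## 1 Introduction

An active learner sees an unlabeled dataset and pays for each label it requests. For a single threshold, binary search finds the best classifier of $n$ noiseless points with about $\log n$ labels. A decision tree is built from thresholds, so it is natural to ask whether this exponential saving extends to trees, and whether it survives noise.

Soltani Moakhar et al. (2026) approached this question through the *disagreement coefficient* $\theta$, which controls the label complexity of many active learners. They proved $\theta=O(\ln^d n)$ for trees of depth $d$. They also gave an algorithm whose error is at most $1+\epsilon$ times the optimum. Their result has three limitations:

- No root-to-leaf path may test a feature twice, which excludes even an interval.
- The dataset must be a full grid, so its size is exponential in the dimension.
- The depth appears in the exponent of $\ln n$.

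They proved lower bounds on $\theta$ corresponding to all three. They left weaker assumptions and continuous domains as open directions.

Each of those lower bounds uses a leaf that contains a vanishing fraction of the data. Tree learners since CART (Breiman et al., 1984) have had a parameter that forbids such leaves. We show that a minimum leaf size removes all three limitations.

Let $H_{\gamma,d}$ be the class of axis-parallel binary classification trees of depth at most $d$ in which every leaf has mass at least $\gamma$. Features may repeat, and $d=\infty$ is allowed. Our main result bounds the disagreement coefficient of this class.

**Theorem 1.1.** *There is an absolute constant $c_0$ such that, under every product distribution on $\mathbb R^{\dim}$, the disagreement coefficient of $H_{\gamma,d}$ is at most*
$$\Phi(\gamma,d):=\min\left\{4\gamma^{-121},\ \ \gamma^{-1}\big(c_0\log(2/\gamma)\big)^d\right\}.$$
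*Under the uniform distribution on a cube, it is at least $1/\gamma$ whenever $d\ge2$ and $\gamma\le1/4$.*

For $d=\infty$, only the first term applies. A tree in this class can have $1/\gamma$ leaves, so that term is polynomial in the size of the largest tree. We have not optimized its exponent.

For a dataset $S$ of $n$ points, let $H_{\gamma,d}(S)$ be the trees of depth at most $d$ with at least $\gamma n$ points in every leaf. Call a distribution *$\Lambda$-near-product* if its marginals on at most $2d$ features are within a factor $\Lambda$ of those of one product distribution (Definition 3.5). Theorem 1.1 leads to the following guarantee.

**Theorem 1.2.** *Let $S$ be either a grid, with $\Lambda=1$, or a sample of $n\ge2$ independent points from a $\Lambda$-near-product distribution. Let the labels be arbitrary, possibly chosen after seeing $S$. Let $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 1 returns a tree in $H_{\gamma,d}(S)$ that makes at most $1+\epsilon$ times as many mistakes as the best tree in that class. It uses*
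$$(2\Lambda/\gamma)^{O(1)}\left(\log n+\frac1{\epsilon^2}\right)\log\frac{\dim\cdot\log n}{\delta}$$
*labels, where the exponent is an absolute constant. For fixed $d$ and $\Lambda$, the first factor can be replaced by $O(\gamma^{-1}\log^{d+1}(2/\gamma))$. For finite $d$, the running time is $(n\cdot\dim)^{O(d)}$.*

Our class and that of Soltani Moakhar et al. are incomparable: theirs allows arbitrarily small leaves, and ours allows repeated features. Theorem 1.1 shows that once features may repeat, polynomial dependence on the leaf size is both necessary and sufficient.

Our contributions are:

- A bound on the disagreement coefficient of decision trees that is independent of depth, dimension and dataset size.
- A bound for fixed depth that is tight up to logarithmic factors in $1/\gamma$.
- A multiplicative guarantee with nearly logarithmic label complexity on random datasets.
- A lower bound of $\Omega(\gamma^{-1}\log n)$ labels at depth three.

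## 2 Related Works

**Disagreement-based active learning.** Hanneke (2007a) introduced the disagreement coefficient to analyze the algorithm of Balcan et al. (2006). Dasgupta et al. (2007) obtained label bounds nearly linear in it. Theorem 1.1 can be substituted into these analyses; see Hanneke (2014) for a survey. Distribution-free bounds involve the star number (Hanneke and Yang, 2015; Hanneke, 2025). It can be linear in $n$ for our trees (Section 3.3), so those bounds give no exponential saving here.

**Disagreement coefficient of trees and rectangles.** Balcan et al. (2010) showed that trees are learnable at an exponential rate under the uniform distribution, with unspecified constants that depend on the target. For a single rectangle of mass bounded below, Hanneke (2007b) and Wiener et al. (2015) obtained polylogarithmic label bounds under product distributions. Our condition on leaves is the analogue of their mass assumption.

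The closest work is Soltani Moakhar et al. (2026). Their analysis compares one leaf of a tree with one leaf of another. We use this comparison in the last step of Appendix B. Section 3.2 explains why it cannot give a bound independent of $n$ on its own.

**Multiplicative guarantees.** Our algorithm uses the stopping rule of Soltani Moakhar et al. (2026): a version space that fails to shrink certifies a large optimal error. We combine this rule with standard relative deviation bounds and dynamic programming over cells (Mehta and Raghavan, 2002; Nijssen and Fromont, 2007). The main new ingredient is the geometric analysis behind Theorem 1.1.

**Learning trees with queries.** On the Boolean cube, Gopalan et al. (2008) and Blanc et al. (2022) learn trees agnostically to additive error, with a focus on running time. Black et al. (2026) learn noiseless tree partitions of arbitrary point sets when leaves carry distinct labels. Our proof views a tree from an anchor point inside a leaf, an idea reminiscent of the monotone theory of Bshouty (1995).

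## 3 Disagreement Coefficient with a Minimum Leaf Size

### 3.1 Formal Definitions

Each internal node of a tree tests whether $x_j\le t$, and each leaf has a label in $\{0,1\}$. The *cell* of a node is the box of points that reach it. We identify a leaf with its cell. To avoid measurability questions, thresholds are rational, which loses nothing on finite datasets. Logarithms are base two.

**Definition 3.1.** Fix a distribution $\mu$ and a class $H$. For $h\in H$ and $r>0$, let
$$B(h,r)=\{g\in H:\mu(g\ne h)\le r\},$$
$$\mathrm{DIS}(h,r)=\{x:g(x)\ne h(x)\text{ for some }g\in B(h,r)\}.$$
The *disagreement coefficient* is $\theta=\sup_{h\in H}\sup_{r>0}\mu(\mathrm{DIS}(h,r))/r$.

A tree $g\in B(h,r)$ with $g(x)\neq h(x)$ is called a *witness* for $x$. We write $H_{\gamma,d}(\mu)$ when the distribution needs to be named.

### 3.2 Upper Bounds for Decision Trees

An example shows the difficulty. Let $h$ be $0$ on $(0,1/2]^2$ and $1$ on the rest of the unit square. Remove from the zero region an $a\times b$ notch at the corner $(1/2,1/2)$, with $a,b\le1/4$. Both label classes remain unions of rectangles of area at least $1/8$. Yet the notches with $ab\le r$ cover area of order $r\log(1/r)$.

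So it is not enough to know that every point lies in a large monochromatic box. We must use the fact that a tree partitions space one coordinate at a time.

We first work with the uniform distribution on the unit cube and a small number of features.

**Proposition 3.2.** *In dimension $k\ge1$, for every $h\in H_{\gamma,\infty}$ and $r>0$, the set $\mathrm{DIS}(h,r)$ has volume at most $(2^k/\gamma)^{37}r$.*

The proof associates each disagreement point with a corner of a leaf of $h$, chosen by an extremal rule. We follow the point's witness down to the first cell whose lower corner is close to that corner in volume. Only one side of the cell changed in the last step. Up to rounding, the other sides therefore have few possible positions, and these positions help define a *type* for the point. We then show that one witness accounts for all points of a type. Any of its leaves that agrees with $h$ near the corner must extend well past the corner, where it disagrees with $h$.

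Next we remove the dependence on the dimension. Two large boxes can overlap thinly in only $O(\log(1/\gamma))$ coordinates, and we fix the other coordinates at random.

**Proposition 3.3.** *In every dimension, for $h\in H_{\gamma,d}$ and $r>0$, the set $\mathrm{DIS}(h,r)$ is covered by countably many Borel sets of total volume at most $4\gamma^{-121}r$. Each set depends on at most $2d$ coordinates.*

For bounded depth, a hybrid argument along the witness's path gives a better dependence on $\gamma$.

**Proposition 3.4.** *For finite $d$, Proposition 3.3 also holds with total volume at most $\gamma^{-1}(c_0\log(2/\gamma))^d\,r$.*

The proofs are in Appendices A and B. A quantile transformation then gives the upper bound of Theorem 1.1. It is the case $\Lambda=1$ of Theorem 3.6 below.

### 3.3 Necessity of Assumptions

**Leaf size.** Let $h\equiv0$ on the uniform cube, and fix a rational $r\in[\gamma,1/3]$. Every value of $x_1$ lies in an interval of length $r$ whose complement consists of one or two intervals of length at least $r$. The indicator of this interval belongs to $H_{\gamma,2}$. Hence $\mathrm{DIS}(h,r)$ is the whole cube. Letting $r$ approach $\gamma$ proves the lower bound of Theorem 1.1.

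**The dataset.** Large leaves alone do not suffice. We adapt the diagonal example of Soltani Moakhar et al. (2026). Take the points $(i,i)$ for $1\le i\le N$, and $N$ copies of each of $(0,N+1)$, $(N+1,0)$ and $(N+1,N+1)$. Define
$$g_i=\mathbb I[x_1>i-\tfrac12,\ x_2\le i+\tfrac12],\qquad h=\mathbb I[x_1>N+\tfrac12,\ x_2\le\tfrac12].$$
All these trees belong to $H_{1/4,2}(S)$. On $S$, the tree $g_i$ differs from $h$ only at $(i,i)$. Thus $\theta\ge n/4$.

### 3.4 Relaxing the Product Assumption

The covering sets above involve few features, so only small marginals need to resemble a product.

**Definition 3.5.** For a given depth $d$, a distribution $\mu$ is *$\Lambda$-near-product* if there is a product distribution $\pi$ such that
$$\Lambda^{-1}\pi(W)\le\mu(W)\le\Lambda\pi(W)$$
for every Borel set $W$ that depends on at most $2d$ coordinates.

**Theorem 3.6.** *If $\mu$ is $\Lambda$-near-product, then $H_{\gamma,d}(\mu)$ has $\theta\le\Lambda^2\,\Phi(\gamma/\Lambda,d)$.*

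In the following two examples, $\Lambda$ is polynomial in $2^d$ and independent of the dimension.

- Suppose that the conditional law of each feature $j$, given the others, is within a constant factor $\lambda$ of a fixed law $\pi_j$. The chain rule gives $\Lambda=\lambda^{2d}$.
- Take any distribution on $[0,1]^{\dim}$ and add independent Laplace noise of constant scale $\tau$ to each feature. Comparison with the noise alone gives $\Lambda=e^{2d/\tau}$.

The next lemma transfers the bound from a distribution to a sample. Let $D(g,h)$ be the *number* of points of $S$ on which $g$ and $h$ differ. For $h\in H_{\gamma,d}(S)$, let $R(h,\rho)$ be the set of points of $S$ at which some $g\in H_{\gamma,d}(S)$ with $D(g,h)\le\rho$ differs from $h$. Put $s=\min\{2^d,1/\gamma\}$ and $V=s\log(2s\cdot\dim)$.

**Lemma 3.7.** *Let $\theta_0\ge1/\gamma$ bound the disagreement coefficient of $H_{\gamma/2,d}(\mu)$, and let $S$ consist of $n\ge2$ independent draws from $\mu$. There is an integer $n_0=O(V\log n+\log(1/\delta))$ such that, with probability at least $1-\delta$,*
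$$|R(h,\rho)|\le18\theta_0\max\{\rho,n_0\}\qquad\text{for all }h\in H_{\gamma,d}(S)\text{ and }\rho>0.$$

## 4 An Active Learning Algorithm with Multiplicative Error

### 4.1 The Algorithm

**Problem setup.** The learner knows $S$ and may query its labels. Let $M(g)$ be the number of mistakes of $g$ on $S$, and let $h^*$ minimize $M$ over $H_{\gamma,d}(S)$. The learner is given numbers $\theta,n_0\ge1$ such that
$$|R(h,\rho)|\le\theta\max\{\rho,n_0\}\qquad\text{for all }h,\rho.\tag{1}$$
It does not know $M(h^*)$ or the distribution that produced $S$.

**Algorithm intuition.** The learner keeps a ball that contains $h^*$ and tries to halve its radius. If it cannot, two distant trees are both nearly optimal. The optimal error is then comparable to the radius, so one more estimate gives a multiplicative guarantee.

To *estimate with accuracy $\alpha$* on a set $R$, query
$$m(\alpha)=\left\lceil\frac{c_1\theta}{\alpha^2}\left(V\log(2\theta)+\log\frac{\log n+2}{\delta}\right)\right\rceil$$
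independent uniform points of $R$, where $c_1$ is a large absolute constant. Let $\hat M(g)$ be $|R|$ times the fraction of these points that $g$ misclassifies. If $m(\alpha)\ge|R|$, query all of $R$ and use exact counts instead.

**Algorithm 1.** Start with a constant tree $h$ and $\rho=n$, and repeat the following steps.

1. Set $B=\{g\in H_{\gamma,d}(S):D(g,h)\le\rho\}$ and $R=R(h,\rho)$.
2. If $\rho\le n_0$ or $R$ is empty, query all of $R$. Return a tree in $B$ with the fewest mistakes on $R$.
3. Estimate with accuracy $1/64$ on $R$. Let $h'$ minimize $\hat M$ over $B$.
4. If some $g\in B$ has $\hat M(g)\le\hat M(h')+\rho/16$ and $D(g,h')>\rho/2$, estimate again with accuracy $\epsilon/32$. Return a minimizer of the new estimate over $B$.
5. Otherwise set $h\gets h'$ and $\rho\gets\rho/2$.

**Theorem 4.1.** *Under (1), Algorithm 1 returns a tree with at most $(1+\epsilon)M(h^*)$ mistakes with probability at least $1-\delta$. It uses*
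$$O\left(\theta\Big(V\log(2\theta)+\log\frac{\log n+2}{\delta}\Big)\Big(\log n+\frac1{\epsilon^2}\Big)+\theta n_0\right)$$
*labels. For finite $d$, it can be implemented in time $(n\cdot\dim)^{O(d)}$.*

Appendix D proves this theorem and deduces Theorem 1.2.

### 4.2 Lower Bound

A term of order $\epsilon^{-2}$ is needed already to decide which constant label is better (Kääriäinen, 2006; Soltani Moakhar et al., 2026). We show that the product of $1/\gamma$ and $\log n$ is also needed, even for learners that may return any classifier.

**Theorem 4.2.** *Let $N=1/(4\gamma)$ be an integer, let $w\ge12$ be a multiple of $4N$, and let $S=\{1,\dots,w\}^2$. Fix $d\ge3$ and $\epsilon<1$. Any learner that is $(1+\epsilon)$-approximate against $H_{\gamma,d}(S)$ with probability at least $2/3$ on every labeling needs $\Omega(\gamma^{-1}\log n)$ queries.*

The proof hides a shift of the decision boundary in one of $N$ bands, at one of $\Theta(\log n)$ scales. It is given in Appendix D.

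## 5 Conclusion

Under product distributions, the minimum leaf size controls the disagreement coefficient of decision trees. When it is bounded below, the number of labels grows almost logarithmically with the dataset size, at every depth and under arbitrary label noise. The guarantee extends to random datasets whose features have bounded dependence.

Three questions remain open. The first is the correct exponent of $1/\gamma$ at unbounded depth. The second is whether, on a grid, an improper learner can achieve our guarantee in time polynomial in $\dim$, $1/\gamma$, $1/\epsilon$ and $\log n$. The third is what a minimum leaf size implies for oblique splits.

## Appendix Outline

Appendix A proves the bound for unbounded depth, and Appendix B proves the bound for fixed depth. Appendix C passes from the uniform cube to other distributions and to samples. Appendix D analyzes the algorithm and proves the lower bound.

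**Notation for Appendices A and B.** The domain is the unit cube, and $|\cdot|$ denotes volume. A box $B$ has sides $B_j$ with endpoints $B_j^-<B_j^+$, and $B_J=\prod_{j\in J}B_j$. For points $x$ and $b$, we write $(x,b)$ for the open box $\prod_j(x_j,b_j)$. For a witness $g$, let $\Delta=\{g\ne h\}$, so $|\Delta|\le r$.

Thresholds may come from any fixed countable set. We discard points that have a coordinate equal to a threshold, to $0$ or to $1$. These points lie on countably many coordinate hyperplanes, which can be added to any cover at no cost. Every remaining point is interior to its leaves.

A tree in $H_{\gamma,d}$ has at most $1/\gamma$ leaves, and every side of every cell has length at least $\gamma$. We often use $\min\{a,b\}\ge ab$ for $a,b\in[0,1]$. Finally, for $0<\omega\le1$, Markov's inequality applied to $\prod_jv_j^{\omega-1}$ gives
$$\Big|\Big\{v\in[0,1]^k:\prod_jv_j\le z\Big\}\Big|\le z^{1-\omega}\omega^{-k}.\tag{2}$$

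## A Proof of the Polynomial Bound

### A.1 Proof of Proposition 3.2

Put $\Gamma=2^k/\gamma\ge2$. We may assume $r<\Gamma^{-19}$, since otherwise the claim is trivial.

For each $x\in\mathrm{DIS}(h,r)$, fix a witness $g$. Let $L$ be its leaf containing $x$, and let $c=g(x)$. In each coordinate, $x_j$ divides $L_j$ into two parts. Record which part is longer, and treat each of the $2^k$ resulting orientations separately. After reflecting coordinates, we may assume
$$L_j^+-x_j\ge|L_j|/2\qquad\text{for all }j.$$
Reflection changes which endpoints belong to a cell, but nothing below depends on this.

**Step 1: an anchor.** The upper half of $(x_j,L_j^+)$ has length at least $|L_j|/4$. It therefore contains an open dyadic interval $A_j$ of length at least $|L_j|/16$. The box $A=\prod_jA_j$ satisfies
$$|A|\ge\Gamma^{-4},\qquad x_j+|A_j|\le b_j<L_j^+\quad\text{for all }b\in A\text{ and all }j.\tag{3}$$
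The squared volumes of all dyadic boxes sum to $2^k$. Hence there are at most $2^k\Gamma^8$ possible boxes $A$.

For each such $A$, fix a point $b\in A$ with the following property:
$$\text{for every leaf }m\text{ of }h,\quad|m\cap(0,b)|=0\quad\text{or}\quad|m\cap(0,b)|\ge\Gamma^{-13}.\tag{4}$$
To see that one exists, note that a positive intersection has volume
$$\prod_j\min\{|m_j|,\,b_j-m_j^-\}\ge\gamma\prod_j(b_j-m_j^-).$$
So if $m$ violates (4), the numbers $b_j-m_j^-$ are positive and have product below $\Gamma^{-12}$. By (2) with $\omega=1/2$, such points $b$ have volume at most $2^k\Gamma^{-6}$. Summing over leaves gives at most $\Gamma^{-5}<|A|$. Within an orientation, the chosen $b$ depends only on $h$ and $A$.

**Step 2: an extremal leaf.** Consider the leaves $m$ of $h$ that have label $1-c$ and meet $(x,b)$. The leaf containing $x$ is one of them. For each, put $t_j=\min\{m_j^+,b_j\}$, so $t_j>x_j$. Choose $m$ to maximize $\prod_j(t_j-x_j)$. Then
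$$w\in(x,b)\ \text{ and }\ \prod_j\frac{w_j-x_j}{t_j-x_j}>1\quad\Longrightarrow\quad h(w)=c.\tag{5}$$
Indeed, otherwise the leaf containing $w$ would give a larger product.

Put $\beta_j=t_j-m_j^-\in(0,1]$. By (4),
$$\prod_j\beta_j=|m\cap(0,b)|\ge\Gamma^{-13}.\tag{6}$$

**Step 3: a stopping cell.** For each cell $C$ on the path of $x$ in $g$, define the *margins* $\sigma_j(C)=t_j-C_j^-$. They satisfy $0<t_j-x_j<\sigma_j(C)\le1$.

At the root, $\sigma_j=t_j\ge\min\{|m_j|,|A_j|\}$. The product of the margins is therefore at least $\gamma\Gamma^{-4}\ge\Gamma^{-5}$.

At the leaf $L$, the $j$th side of $m\cap L$ has length at least $\min\{\beta_j,\sigma_j(L)\}\ge\beta_j\sigma_j(L)$. Since $m\cap L\subseteq\Delta$, (6) gives
$$\prod_j\sigma_j(L)\le\Gamma^{13}r<\Gamma^{-6}.$$

Let $C$ be the first cell on the path whose margins have product below $\Gamma^{-6}$. Write $\sigma_j=\sigma_j(C)$, and let $i$ be the coordinate tested at the parent of $C$. Only the $i$th margin changed at that step, so
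$$\prod_j\sigma_j<\Gamma^{-6}\le\prod_{j\ne i}\sigma_j.\tag{7}$$
For $j\neq i$, let $e_j\ge0$ be the integer with $2^{-e_j-1}<\sigma_j\le2^{-e_j}$. The products $\prod_{j\ne i}2^{-e_j}$ sum to at most $2^k$ over all nonnegative integer vectors. By (7), at most $2^k\Gamma^6$ vectors $e$ can occur.

The *type* of $x$ consists of its orientation and $(A,m,i,e)$. The number of types is at most
$$2^k\cdot2^k\Gamma^8\cdot\gamma^{-1}\cdot k\cdot2^k\Gamma^6\le\Gamma^{18}.$$
A type determines $b$, $t$, $\beta$ and $c$.

**Step 4: one witness accounts for a whole type.** Let $E$ be the set of points of one type. Choose $x^\circ\in E$ whose margin $\sigma_i$ exceeds half the supremum of this margin over $E$. From now on, $g$, $\Delta$, $L$, $C$ and $\sigma$ refer to $x^\circ$. By this choice and the definition of $e$,
$$0<t_j-x_j<2\sigma_j\qquad\text{for all }x\in E\text{ and all }j.\tag{8}$$
Property (5) does not mention the witness, and it holds for every $x\in E$ with the same $b$, $t$ and $c$.

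Define an affine map $\psi$ by
$$\psi(x)_j=t_j-\tfrac12\beta_j(t_j-x_j).$$
Let $x\in E$ and $z=\psi(x)$. We have $m_j^-<z_j<t_j$, so $z\in m$. By (8), $z_j>t_j-\sigma_j=C_j^-$. Also $z_j<b_j<L_j^+\le C_j^+$. Thus $z\in m\cap C$. Moreover,
$$z_j-x_j\ge(t_j-x_j)/2.\tag{9}$$

**Claim.** For every leaf $K\subseteq C$ of $g$, the set $\psi(E)\cap K$ is contained in a Borel set of volume at most $\Gamma^5|K\cap\Delta|$.

If $K$ has label $c$, then $\psi(E)\cap K\subseteq m\cap K\subseteq K\cap\Delta$, and the claim holds.

Suppose that $K$ has label $1-c$. Define
$$a_j=|A_j||K_j|,\qquad Q=\{j:a_j\ge2\sigma_j\},\qquad I_j=(C_j^-+a_j/2,\ C_j^-+a_j).$$
Take $x\in E$ with $z=\psi(x)\in K$. Obtain $w$ from $z$ by replacing $z_j$, for each $j\in Q$, with an arbitrary $w_j\in I_j$. We show that $w\in K\cap\Delta$.

For $j\in Q$,
$$z_j<t_j=C_j^-+\sigma_j<w_j<C_j^-+|K_j|\le K_j^+.$$
Hence $w\in K$, and $g(w)=1-c$. For the same $j$, (3) gives $w_j<x_j^\circ+|A_j|\le b_j$. Since $z\in(x,b)$, it follows that $w\in(x,b)$.

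For $j\in Q$, (8) gives
$$\frac{w_j-x_j}{t_j-x_j}=1+\frac{w_j-t_j}{t_j-x_j}\ge1+\frac{a_j/2-\sigma_j}{2\sigma_j}\ge\frac{a_j}{4\sigma_j}.$$
For $j\notin Q$, (9) shows that the same ratio is at least $1/2>a_j/(4\sigma_j)$. By (3) and (7),
$$\prod_j\frac{w_j-x_j}{t_j-x_j}\ge\frac{|A||K|}{4^k\prod_j\sigma_j}>\frac{\gamma\Gamma^2}{4^k}\ge1.$$
Now (5) gives $h(w)=c$, so $w\in K\cap\Delta$.

Let $G$ be the set of assignments $u$ to the coordinates outside $Q$ for which $\{u\}\times I_Q\subseteq K\cap\Delta$. Since $K\cap\Delta$ is a finite union of boxes, so is $G$, and $|G||I_Q|\le|K\cap\Delta|$. We have shown that $\psi(E)\cap K\subseteq G\times K_Q$. This set has volume at most
$$|K\cap\Delta|\,\frac{|K_Q|}{|I_Q|}=|K\cap\Delta|\prod_{j\in Q}\frac2{|A_j|}\le\Gamma^5|K\cap\Delta|.$$
This proves the claim.

Summing over $K$ places $\psi(E)$ in a set of volume at most $\Gamma^5r$. By (6), the determinant of $\psi$ is at least $\Gamma^{-14}$. So $E$ lies in a set of volume at most $\Gamma^{19}r$. Summing over the at most $\Gamma^{18}$ types completes the proof. ∎

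### A.2 Proof of Proposition 3.3

We may assume $r<\gamma^3$, since otherwise the whole cube is a valid cover. Let $x\in\mathrm{DIS}(h,r)$ have witness $g$. Let $\ell$ and $L$ be the leaves of $h$ and $g$ containing $x$. Put
$$q_j=1-|\ell_j|,\qquad J=\{j:|L_j|\le2q_j\}.$$

**The set $J$ is small.** Every $j\in J$ is tested on the path to $\ell$, so $J$ has at most $d$ elements. Also, $|\ell_j||L_j|\le2q_j(1-q_j)\le1/2$ for $j\in J$. Since $|\ell||L|\ge\gamma^2$, the size $k$ of $J$ satisfies $2^k\le\gamma^{-2}$.

**Few sets $J$ occur.** We have $\prod_{j\in J}2q_j\ge|L|\ge\gamma$. The sum of these products over all sets of coordinates is
$$\prod_j(1+2q_j)\le\prod_j(1-q_j)^{-2}\le\gamma^{-2}.$$
So at most $\gamma^{-3}$ sets occur for each $\ell$, and at most $\gamma^{-4}$ occur in total.

**The overlap outside $J$ is large.** For $j\notin J$, put $p=|L_j|\in(2q_j,1]$. Then
$$|\ell_j\cap L_j|\ge p-q_j\ge p^2(1-q_j).$$
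The last inequality holds because the difference is concave in $p$ and nonnegative at $p=2q_j$ and at $p=1$. Thus $U=\prod_{j\notin J}(\ell_j\cap L_j)$ has volume at least $\gamma^3$. In particular $J$ is nonempty, since $|\ell\cap L|\le r<\gamma^3$.

**Restriction.** For an assignment $u$ to the coordinates outside $J$, let $h_u$ and $g_u$ be the restricted trees. Their leaves are projections of the original leaves, so they have volume at least $\gamma$. For every $u\in U$, the restricted trees differ at $x_J$.

Put $r'=2r/\gamma^3$. By Markov's inequality, the distance between $h_u$ and $g_u$ exceeds $r'$ on a set of $u$ of volume at most $\gamma^3/2$. Therefore $x_J$ belongs to
$$W_J=\left\{v:\ \Pr_u\big[v\in\mathrm{DIS}(h_u,r')\big]\ge\gamma^3/2\right\},$$
where $u$ is uniform. This set depends only on $h$, $r$ and $J$. It is Borel because $h_u$ takes finitely many values.

Apply Proposition 3.2 with $2^k/\gamma\le\gamma^{-3}$. Fubini's theorem and Markov's inequality give
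$$|W_J|\le\frac2{\gamma^3}\cdot\gamma^{-111}r'=4\gamma^{-117}r.$$
The at most $\gamma^{-4}$ sets $\{x:x_J\in W_J\}$ form the required cover. ∎

## B Proof of Proposition 3.4

We first cover the disagreement region by a few boxes, and then bound the part of each box that it can occupy.

**Lemma B.1.** *The set $\mathrm{DIS}(h,r)$ is covered by $2^{O(d)}$ boxes. Each has volume at most $(2/\gamma)^{O(d)}r$ and depends on at most $d$ coordinates.*

*Proof.* Put $\kappa=(\gamma/2)^{d+1}$. If $r>\kappa/2$, use the whole cube. Otherwise, take $x\in\mathrm{DIS}(h,r)$ with witness $g$. Let $\ell$ and $L$ be its leaves in $h$ and $g$, and let $c=g(x)$.

Call a coordinate $j$ *tight* if $x_j$ is at distance less than $\gamma/2$ from an endpoint of $L_j$ other than $0$ or $1$. This endpoint is unique, and it is created by one test on the path to $L$. List the tight coordinates $j_1,\dots,j_p$ in the order of these tests.

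Define a box $Y\subseteq L$ as follows. For tight $j$, let $Y_j$ be the subinterval of $L_j$ of length $\gamma$ at the nearby endpoint. For other $j$, let $Y_j=\ell_j\cap L_j$. In the second case $|Y_j|\ge\min\{|\ell_j|,\gamma/2\}$, and $Y_j=\ell_j$ if the path to $L$ does not test $j$. Hence $|Y|\ge\kappa$.

**Hybrids.** Draw $y$ uniformly from $Y$. Let $y^{(i)}$ be $y$ with coordinates $j_{i+1},\dots,j_p$ replaced by those of $x$. Then $y^{(0)}\in\ell$, so $h(y^{(0)})=1-c$. Also $y^{(p)}=y$, and $h(y)=c$ with probability at least $1-r/\kappa\ge1/2$.

Thus there are an index $i$ and leaves $m,m'$ of $h$, with different labels, such that
$$\Pr[y^{(i-1)}\in m,\ y^{(i)}\in m']\ge\frac1{2d4^d}.$$
Put $j=j_i$ and $P=\{j_{i+1},\dots,j_p\}$. Let $U$ be the product of the intervals $Y_l\cap m_l\cap m'_l$ over $l\notin P\cup\{j\}$. The probability bound implies that $x_j\in m_j$, that $x_l\in m_l\cap m'_l$ for $l\in P$, and that
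$$|U|\,|Y_j\cap m'_j|\ge\frac\kappa{2d4^d}.\tag{10}$$

**Segments on which $g$ is constant.** Let $C$ be the cell on the path of $x$ just after the test associated with $j$. For $l\in P$, the test associated with $l$ comes later, and both its children have width at least $\gamma$ in coordinate $l$. So $C_l$ contains $(x_l-\gamma/2,x_l+\gamma/2)$. Let $Z_l$ be the intersection of this interval with $m_l\cap m'_l$. Then $|Z_l|\ge(\gamma/2)|m_l\cap m'_l|$.

No test inside $C$ cuts the interior of $Y_j$ in coordinate $j$, since it would create a cell of width less than $\gamma$. Consequently $g$ is constant on each segment $\{u\}\times\{z\}\times Y_j$ with $u\in U$ and $z\in Z_P$.

On such a segment, $h$ takes one label on $Y_j\cap m_j$ and the other on $Y_j\cap m'_j$. So $\Delta$ meets the segment in length at least $|Y_j\cap m_j||Y_j\cap m'_j|$. Integrating and using (10), we obtain
$$|Y_j\cap m_j|\prod_{l\in P}|m_l\cap m'_l|\le Fr,\qquad F:=\frac{2d4^d(2/\gamma)^d}{\kappa}=(2/\gamma)^{O(d)}.\tag{11}$$

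**The box.** Let $T_l=m_l\cap m'_l$ for $l\in P$, and leave the coordinates outside $P\cup\{j\}$ unrestricted. The interval $Y_j$ extends at least $\gamma/2$ to one side of $x_j$, so there are two cases.

- If $|Y_j\cap m_j|\ge\gamma/2$, leave coordinate $j$ unrestricted.
- Otherwise $m_j$ has an endpoint $e\in(0,1)$ with $|x_j-e|\le|Y_j\cap m_j|$. Let $T_j$ consist of the points of $[0,1]$ within distance $Fr/|T_P|$ of $e$.

In both cases, (11) gives $x\in T$ and $|T|\le(2/\gamma)Fr$. The box depends only on tight coordinates, of which there are at most $d$. It is determined by $m$ and $m'$, a subset of the coordinates tested on their paths, and at most one test on the path to $m$. There are $2^{O(d)}$ such choices. ∎

We now prove the proposition. With $x$, $\ell$ and $L$ as above, let $J=\{j:L_j\not\subseteq\ell_j\}$. For $j\in J$, the interval $\ell_j\cap L_j$ extends from $x_j$ to an endpoint $e_j\in(0,1)$ of $\ell_j$. For other $j$, it equals $L_j$. Therefore
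$$\gamma\prod_{j\in J}|x_j-e_j|\le|\ell\cap L|\le r.\tag{12}$$
There are at most $4^d$ choices of $(\ell,J,e)$, and $J$ has at most $d$ elements.

Fix one choice and one box $T$ from Lemma B.1. For a uniform point of $T$, the distances $|x_j-e_j|$ are independent. Each stochastically dominates $|T_j|/2$ times a uniform variable on $[0,1]$. By (2), the points of $T$ that satisfy (12) have volume at most
$$|T|\left(\frac{2^dr}{\gamma|T|}\right)^{1-\omega}\omega^{-d}\le\frac{2^dr}\gamma\left(\frac{|T|}r\right)^{\omega}\omega^{-d}.$$
Take $\omega=1/\log(2/\gamma)$, so that $(|T|/r)^\omega\le2^{O(d)}$. Each of these sets depends on at most $2d$ coordinates. Summing over the $2^{O(d)}$ choices proves the proposition. ∎

## C General Distributions and Random Datasets

### C.1 Proof of Theorem 3.6

Let $F_j$ be the distribution function of $\pi_j$. Map $x$ to the random point $u$ with
$$u_j=\pi_j((-\infty,x_j))+\xi_j\,\pi_j(\{x_j\}),$$
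where the $\xi_j$ are independent and uniform on $[0,1]$. This map sends $\pi$ to the uniform distribution on the cube. It acts on each coordinate separately, so it preserves the inequalities of Definition 3.5.

Almost surely under either $\pi$ or $\mu$, we have $x_j\le t$ if and only if $u_j\le F_j(t)$, simultaneously for all rational $t$. Replacing each threshold $t$ by $F_j(t)$ therefore preserves leaf masses and distances. It also maps disagreement regions into disagreement regions. So we may assume that $\pi$ is uniform on the cube.

A leaf depends on at most $d$ coordinates, so $H_{\gamma,d}(\mu)\subseteq H_{\gamma/\Lambda,d}(\pi)$. The set $\{g\ne h\}$ is a disjoint union of intersections of two leaves, each of which depends on at most $2d$ coordinates. Hence $\mu(g\ne h)\le r$ implies $\pi(g\ne h)\le\Lambda r$.

Propositions 3.3 and 3.4 now cover the disagreement region by sets of total volume at most $\Phi(\gamma/\Lambda,d)\Lambda r$. Each set depends on at most $2d$ coordinates, so its $\mu$-measure is at most $\Lambda$ times its volume. ∎

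### C.2 Standard Sampling Facts

Trees with at most $s$ leaves induce at most $(O(m\cdot\dim))^s$ labelings of $m$ points. Thus their VC dimension is $O(V)$, and so is that of their pairwise disagreement sets. We use two published results.

**Fact C.1** (Li et al., 2001; see Har-Peled and Sharir, 2011). *Let a family of sets have VC dimension at most $v$, where $v\geq1$. Let $p\in(0,1/2]$ and $\alpha,\delta\in(0,1)$. Draw at least*
$$\frac{c_2}{\alpha^2p}\left(v\log\frac1p+\log\frac1\delta\right)$$
*independent points from a distribution $P$, where $c_2$ is an absolute constant. With probability at least $1-\delta$, the empirical measure $\hat P$ satisfies $|\hat P(A)-P(A)|\le\alpha\max\{p,P(A)\}$ for every $A$ in the family.*

**Fact C.2** (Haussler, 1995). *Under any distribution, a class of VC dimension $v$ contains an $\alpha$-cover of itself of size at most $e(v+1)(2e/\alpha)^v$, for every $\alpha\in(0,1]$.*

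### C.3 Proof of Lemma 3.7

Let $n_0$ be a sufficiently large constant multiple of $V\log n+\log(1/\delta)$, rounded up. If $n_0\ge\gamma n/2$, then $|R(h,\rho)|\le n\le2\theta_0n_0$. So assume $p:=n_0/n<\gamma/2$.

Apply Fact C.1 with $\alpha=1/2$ to the pairwise disagreement sets of trees with at most $s$ leaves. This family includes every leaf of such a tree. With probability at least $1-\delta/2$, every set $A$ in the family satisfies
$$\mu(A)\le\max\{p,2\hat\mu(A)\},\qquad\hat\mu(A)\le\tfrac32\max\{p,\mu(A)\}.$$
The second inequality gives $H_{\gamma,d}(S)\subseteq H_{\gamma/2,d}(\mu)$. The first shows that, for $\rho\ge n_0$, $D(g,h)\le\rho$ implies $\mu(g\ne h)\le2\rho/n$.

Before drawing $S$, use Fact C.2 to fix a $(1/n)$-cover of $H_{\gamma/2,d}(\mu)$ of size $n^{O(V)}$. Take a member $h_0$ of the cover and an integer $\rho\in[n_0,n]$. The expected number of sample points in $\mathrm{DIS}(h_0,3\rho/n)$ is at most $3\theta_0\rho$. By a Chernoff bound, this number exceeds $18\theta_0\rho$ with probability at most $2^{-18\theta_0\rho}\le2^{-n_0}$. A union bound over $h_0$ and $\rho$ has total failure probability at most $\delta/2$.

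On these events, choose $h_0$ within distance $1/n$ of a given $h\in H_{\gamma,d}(S)$. Every $g$ with $D(g,h)\le\rho$, including $h$ itself, lies in $B(h_0,3\rho/n)$. Hence $R(h,\rho)\subseteq\mathrm{DIS}(h_0,3\rho/n)$. This proves the bound for integers $\rho\in[n_0,n]$. Other radii follow by monotonicity, since $D$ takes values in $\{0,\dots,n\}$. ∎

## D Algorithm Proofs

### D.1 Proof of Theorem 4.1

**Accuracy of the estimates.** Let $y$ denote the labeling. For $g\in B$, the difference $M(g)-M(h)$ equals $|A_g^+|-|A_g^-|$, where
$$A_g^+=\{x\in R:g(x)\ne h(x)=y(x)\},\qquad A_g^-=\{x\in R:h(x)\ne g(x)=y(x)\}.$$
Each set has at most $\rho$ points, and together they form a family of VC dimension $O(V)$.

Estimates are made only when $\rho>n_0$, and then (1) gives $\rho/|R|\ge1/\theta$. Apply Fact C.1 with $p=1/(2\theta)$. After scaling by $|R|$, the size of each set is estimated to within $\alpha\rho$. Thus for all $g,g'\in B$,
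$$\big|(\hat M(g)-\hat M(g'))-(M(g)-M(g'))\big|\le4\alpha\rho.\tag{13}$$
There are at most $\log n+2$ estimates, each made on fresh points. With probability at least $1-\delta$, all satisfy (13). Assume this event.

**Correctness.** Initially $h^*\in B$. If $h^*\in B$ in some round, then (13) gives $\hat M(h^*)\le\hat M(h')+\rho/16$. If the test in Step 4 fails, it follows that $D(h^*,h')\le\rho/2$. So $h^*$ remains in the ball.

If the algorithm stops in Step 2, it returns an optimal tree, because all trees in $B$ agree outside $R$.

If it stops in Step 4 because of a tree $g$, then (13) gives $M(h')\le M(h^*)+\rho/16$ and $M(g)\le M(h^*)+\rho/8$. Hence
$$\rho/2<D(g,h')\le M(g)+M(h')\le2M(h^*)+3\rho/16,$$
so $M(h^*)>\rho/8$. By (13) with $\alpha=\epsilon/32$, the output makes at most $M(h^*)+\epsilon\rho/8\le(1+\epsilon)M(h^*)$ mistakes.

**Labels.** The total is at most $(\log n+1)\,m(1/64)+m(\epsilon/32)+\theta n_0$, which gives the stated bound.

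**Running time.** Each search in the algorithm involves at most three counts that add over leaves: sample mistakes, disagreements with $h$, and disagreements with $h'$. To decide whether $x\in R$, replace the sample mistakes by the indicator of disagreement with $h$ at $x$. All counts lie in $\{0,\dots,n\}$.

Up to their effect on $S$, there are $(n\cdot\dim)^{O(d)}$ cells. For each cell and remaining depth, store all achievable triples of counts, with one subtree for each triple. A leaf is allowed when its cell has at least $\gamma n$ points. A split combines the tables of its two children. This dynamic program performs every search in time $(n\cdot\dim)^{O(d)}$. ∎

### D.2 Proof of Theorem 1.2

The uniform distribution on a grid is a product distribution. By Theorem 1.1, condition (1) then holds with $\theta=\Phi(\gamma,d)$ and $n_0=1$.

For a random dataset, Theorem 3.6 and Lemma 3.7 give (1) with probability at least $1-\delta/2$, with
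$$\theta=18\Lambda^2\Phi(\gamma/(2\Lambda),d),\qquad n_0=O(V\log n+\log(1/\delta)).$$
This event does not involve the labels.

In either case, apply Theorem 4.1 with failure probability $\delta/2$. In general, $\theta\le(2\Lambda/\gamma)^{O(1)}$ and $V\le\gamma^{-1}\log(2\dim/\gamma)$. For fixed $d$ and $\Lambda$, we have $\theta=O(\gamma^{-1}\log^d(2/\gamma))$ and $V=O(\log(2\dim))$. Substitution gives both bounds. ∎

### D.3 Proof of Theorem 4.2

Let $y_0(x)=\mathbb I[x_1\le w/2]$. This labeling belongs to the class, so on input $y_0$ the learner must return exactly $y_0$ with probability at least $2/3$.

Divide the values of $x_2$ into $N$ equal consecutive bands. For each band $I$ and each integer $q\ge0$ with $3^{q+1}\le w/4$, let $y_{I,q}$ be $y_0$ with the labels flipped on the block
$$\{w/2+3^q<x_1\le w/2+3^{q+1},\ x_2\in I\}.$$
These $N\lfloor\log_3(w/4)\rfloor$ blocks are disjoint.

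Against $y_{I,q}$, the classifier $y_0$ makes $2\cdot3^q|I|$ mistakes. Now consider the tree that first isolates $I$, and then splits $x_1$ at $w/2+3^{q+1}$ inside $I$ and at $w/2$ outside $I$. Its depth is at most three. Each leaf has at least $(w/N)(w/4)=\gamma n$ points, and the tree makes only $3^q|I|$ mistakes. Since $\epsilon<1$, the learner can return $y_0$ on this input with probability at most $1/3$.

Use the same random bits for the runs on $y_0$ and $y_{I,q}$. The runs agree until the block is queried. So the run on $y_0$ queries each block with probability at least $1/3$. Its expected number of queries is at least
$$\frac N3\lfloor\log_3(w/4)\rfloor=\Omega(\gamma^{-1}\log n).\qquad∎$$
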